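\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\FG}{\mathbb{G}}
\newcommand{\fF}{\mathscr{F}}
\newcommand{\fG}{\mathscr{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
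\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Sharp rates of causal identification under information drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When a treatment fluctuates in continuous time, unmeasured confounding appears as an \emph{information drift} in its Brownian noise. We determine how well the mean outcome under a deterministic treatment plan is identified when this drift has size at most $\delta$. No structural model for individual effects is imposed. The response has smoothness $\beta\le2$ in a $q$-dimensional dose, and may involve latent dynamics of any dimension and temporal interactions of all orders. The counterfactual mean is point-identified at $\delta=0$. For $\delta>0$, the worst-case width of the identified set follows three laws, each with a matching lower bound. If the drift is bounded uniformly, the width is of order $\delta^{\beta/(\beta+1)}$. If it is bounded in root mean square and the treatment is continuous with constant volatility, the width is $\delta^{2\beta/(2\beta+q+2)+o(1)}$. If the volatility may react to the past, however slightly, the latter width becomes $(\log1/\delta)^{-\beta/2+o(1)}$. Minimax estimation rates follow. The main tool is an expansion of the point mass at a path into nearly orthogonal signed measures built from Brownian bridges.
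\end{abstract}

\section{Introduction}

Exposures such as blood pressure, drug concentration and air quality move irregularly at every time scale. The causal questions asked about them usually concern a prescribed course: what would the mean outcome be if everyone's exposure followed a given curve? Nobody in an observational study follows that curve. If the exposure has Brownian noise, the fraction of subjects who stay within $\eps$ of it is at most of order $\exp(-c/\eps^2)$. It is therefore unclear whether conclusions about the curve can survive even a very small amount of unmeasured confounding.

In discrete time, continuously valued treatments are handled by the g-formula together with continuity conditions \citep{gill}. Continuous-time theory is most developed for treatments that change at the jumps of a point process \citep{lok,roysland,ryalen}. \citet{ying} treats general trajectories, for regimes that satisfy a positivity condition. For functional treatments with baseline confounders, \citet{tanf} use a functional linear model and \citet{wang} a reproducing kernel Hilbert space. \citet{jiang} and \citet{barnard} replace the fixed curve by a modified or stochastic policy. \citet{schneider} identify the effects of fixed plans in an observed Markov system whose dynamics are assumed identifiable.

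The closest work, and our starting point, is \citet{sun}. They formulate unconfoundedness for a semimartingale treatment as \emph{no information drift} (NID): revealing potential outcomes should not change the compensator of the treatment. Combining NID with a model for individual treatment effects, they derive moment conditions that the causal parameter must satisfy. They leave open whether these conditions determine the parameter, and they recommend checking sensitivity to NID, which usually cannot be verified. Sensitivity models based on odds ratios \citep{rosenbaum,tan} and bounds based on divergences \citep{jung} are available for a single treatment time, and \citet{zhu} consider unmeasured confounders when the dose changes at finitely many times. These results do not cover a plan that is singular with respect to the law of a diffusive treatment.

In this paper, we drop the model for individual effects and allow the information drift $\alpha$ to be nonzero. Theorem~\ref{thm:main} gives the worst-case width of the identified set for the counterfactual mean, for a $q$-dimensional treatment and a response of smoothness $\beta\in(0,2]$:
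\begin{center}
\begin{tabular}{lcc}
\toprule
Treatment noise & $|\alpha_t|\le\delta$ & $\E\int|\alpha_t|^2\dd t\le\delta^2$\\
\midrule
Constant volatility, no jumps & $\delta^{\beta/(\beta+1)}$ & $\delta^{2\beta/(2\beta+q+2)+o(1)}$\\
History-dependent volatility, jumps allowed & $\delta^{\beta/(\beta+1)}$ & $(\log 1/\delta)^{-\beta/2+o(1)}$\\
\bottomrule
\end{tabular}
\end{center}
In particular, NID gives point identification. The hardest entry is the upper right one, where the width is polynomial although subjects near the plan are exponentially rare. Its proof also gives the minimax estimation rate $n^{-\beta/(2\beta+q+2)+o(1)}$. Thus a whole trajectory costs two more dimensions than a single dose does in classical regression. The lower right entry shows that history-dependent volatility can destroy this stability, even for additive responses.

For comparison, pointwise regression on a Brownian covariate has logarithmic rates under ordinary H\"older conditions \citep{mas}. \citet{jirak} obtain polynomial rates for infinitely differentiable functionals and covariates with exponentially decaying spectrum, which excludes Brownian motion. \citet{bertin} obtain polynomial rates for prediction risk when the Wiener chaos expansion is finite.

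Our proofs borrow several classical ideas. Steering a process towards a path by a change of drift is familiar from the support theorem \citep{stroock}. The expansion in Theorem~\ref{thm:weights} draws on L\'evy's midpoint construction, anchored decompositions \citep{kuo} and sparse grids \citep{smolyak}. The link between a modulus of continuity and a minimax rate is that of \citet{donoho}.

\subsection{Setting and notation}

The study period is $[0,1]$. On a complete probability space $(\Omega,\fF,\Prob)$ we observe a c\`adl\`ag treatment $W$ in $\R^q$, a c\`adl\`ag covariate process $Z$, and a final outcome $Y\in[0,1]$. Intermediate outcomes may be included in $Z$. Fix a deterministic plan $w^*$ with $W_0=w^*_0$, and let $V=W-w^*$ be the deviation from it.

Let $\cD$ be the space of c\`adl\`ag paths $[0,1]\to\R^q$, with the coordinate $\sigma$-algebra and the supremum norm $\|\cdot\|$. Each subject has an unobserved \emph{response type} $U$. A jointly measurable function $y(u,v)\in[0,1]$ gives the mean potential outcome of type $u$ under the plan $w^*+v$. The \emph{mean response} and the causal estimand are
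\[
F(v)=\E[y(U,v)]=\E[Y^{w^*+v}],\qquad \theta=F(0).
\]
We write $\WW$ for Wiener measure and $\cE(\cdot)$ for the stochastic exponential at time $1$. Time integrals without limits are over $[0,1]$.

\subsection{Informal motivation}

Suppose $V$ is a Brownian motion. Let $g(t,x)$ be a smooth bump of height $\eps^{\beta+2}$ and spatial width $\eps$ around $x=0$, vanishing at $t=0$ and $t=1$. It\^o's formula gives
\begin{equation}\label{eq:ito}
\int\big(\partial_tg+\tfrac12\nabla^2g\big)(t,V_t)\dd t=-\int\nabla g(t,V_t)\cdot\mathrm dV_t ,
\end{equation}
where $\nabla^2$ is the Laplacian. The left side can be read as a cumulative causal effect, which has size $\eps^\beta$ along the plan. The right side can be read as confounding: subjects with different prognoses are pulled towards the plan with different strengths. The data cannot separate the two readings. The pull has maximum size $\eps^{\beta+1}$ and root mean square size $\eps^{\beta+1+q/2}$. This suggests both polynomial exponents in the table.

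The difficulty is to show that nothing worse can happen. Weights that hold $V$ within $\eps$ of zero at all times are exponentially large. They suffice if $\alpha$ is bounded uniformly, but a drift that is small only on average can concentrate on the subjects who receive those weights. We shall instead hold $V$ near zero at a few times only, and combine many such experiments by inclusion and exclusion.

\subsection{More setting and notation}

Let $\FF=(\fF_t)$ be the filtration generated by $(V,Z)$, and let $\FG=(\fG_t)$ be its initial enlargement by $U$. Both are augmented to satisfy the usual conditions. Fix a constant $A>1$.

\begin{assum}[Setting]\label{as:set}
The deviation from the plan satisfies
\begin{equation}\label{eq:V}
V_t=\int_0^ta_s\dd s+\int_0^t\sigma_s\dd M_s+J_t .
\end{equation}
Here $M$ is a $q$-dimensional $\FF$-Brownian motion, $a$ and $\sigma$ are $\FF$-predictable, $|a|\le A$, and $\sigma$ is symmetric positive definite. The process $J$ is the sum of the jumps of $V$. These have size at most $A$, and their counting process has $\FG$-intensity at most $A$.
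\end{assum}

The drift $a$ may depend on the whole observed past, so treatment-confounder feedback is allowed.

For a function $f$ on a vector space, put $T_xf=f(\cdot+x)$ and $\Delta_x=T_x-1$. These operators commute. Fix $\beta\in(0,2]$. For $\varphi:\R^q\to\R$, let $\|\varphi\|_\beta$ be the least $c$ such that, for all $x,x'$,
\[
|\varphi|\le c,\qquad |\Delta_x\varphi|\le c\,(|x|\wedge1)^{\beta\wedge1},\qquad|\Delta_x\Delta_{x'}\varphi|\le c\,(|x||x'|)^{\beta/2}.
\]
This norm is finite for bounded $\beta$-H\"older functions if $\beta\le1$, and for bounded functions with $(\beta-1)$-H\"older gradient if $\beta>1$. Note that $|\Delta_x\varphi|\le\|\varphi\|_\beta|x|^{\beta/2}$. If $\varphi$ and its first two derivatives are bounded, then
\begin{equation}\label{eq:scale}
\sup_{0<\eps\le1}\|\eps^\beta\varphi(\cdot/\eps)\|_\beta<\infty .
\end{equation}

\section{Examples}

We describe three response mechanisms covered by the theory. Their states may be partly or entirely unobserved. Dependence on time need only be measurable.

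\subsection{Example 1: Event histories}

A subject carries an arbitrary exogenous variable $\xi$, such as a frailty process, and experiences events of types $r=1,\dots,d$. Under the plan $w^*+v$, type $r$ has intensity $\varphi_r(t,\xi,H_{t-},v_t)$, where $H_{t-}$ is the entire earlier event history. We require only that $\|\varphi_r(t,\xi,H,\cdot)\|_\beta\le b$ for a constant $b$. The outcome is any $[0,1]$-valued function of $\xi$ and the final history. This covers non-Markov multistate models and recurrent events.

\subsection{Example 2: Nonlinear compartment models}

A physiological state solves $\dot x_t=\sum_{r=1}^d\varphi_r(t,v_t)\,b_r(x_t)$ from a given initial value, and the mean outcome is $g(x_1)\in[0,1]$. Here $\|\varphi_r(t,\cdot)\|_\beta\le b$, and $(\varphi_1,\dots,\varphi_d)$ takes values in a compact convex set $\mathcal C$. We assume that all measurable $\mathcal C$-valued inputs keep the state in a compact set, near which $b_r$ and $g$ are real analytic. Saturating kinetics and logistic links are allowed. All ingredients may vary between subjects, with uniform bounds and a uniform radius of analyticity.

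\subsection{Example 3: Latent diffusions}

A process of any finite dimension solves $\mathrm dX_t=\sum_{r=1}^d\varphi_r(t,v_t)\,b_r(t,X)\dd t+\mathrm dB'_t$ with $X_0=0$, where $B'$ is a Brownian motion. The $b_r$ are nonanticipating, Lipschitz in the path and bounded by $1$, and $\|\varphi_r(t,\cdot)\|_\beta\le b$. The outcome is any measurable $g(X)\in[0,1]$.

\section{Definition of identification}

A model $\cM$ is a collection of data generating processes (DGPs). Each $m\in\cM$ has an estimand $\theta(m)$ and an observable law $\Phi(m)$, the law of $(V,Z,Y)$. The identified set at $m$ is $\{\theta(m'):m'\in\cM,\ \Phi(m')=\Phi(m)\}$.

\begin{defn}
The \emph{identification width} of $\cM$ is the largest diameter of an identified set:
\[
\omega(\cM)=\sup\{|\theta(m)-\theta(m')|:\ m,m'\in\cM,\ \Phi(m)=\Phi(m')\}.
\]
\end{defn}

Point identification means $\omega(\cM)=0$. The observable law determines $a$, $\sigma$ and $M$ as functionals of $(V,Z)$, up to null sets. Hence any weight $\psi$ built from these processes and $V$ satisfies
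\begin{equation}\label{eq:width}
\omega(\cM)\le2\sup_{m\in\cM}\big|\E_m[\psi Y]-\theta(m)\big| .
\end{equation}

\section{Identification assumptions}

\subsection{Bounded Information Drift (BID)}

\begin{assum}[BID]\label{as:bid}
There are a $\FG$-predictable process $\alpha$ and a $\FG$-Brownian motion $B$ with $M_t=B_t+\int_0^t\alpha_s\dd s$, and one of the following holds:
\[
\text{BID}_2:\quad\E\int|\alpha_t|^2\dd t\le\delta^2,\qquad\qquad\text{BID}_\infty:\quad|\alpha|\le\delta .
\]
\end{assum}

At $\delta=0$ this is the NID condition of \citet{sun}, with two differences. We impose it only on the Brownian part, so the jumps may be confounded. We also enlarge the filtration by the whole response type, whereas they use the baseline potential outcome. Our enlargement is larger in general, and the two can be taken equal when individual effects are nonrandom.

BID$_\infty$ limits confounding for every subject at every time, as an odds ratio bound does. BID$_2$ is an information budget. When $\FF$ is generated by $M$, the quantity $\frac12\E\int|\alpha|^2\dd t$ is the mutual information between $U$ and the treatment path \citep{ankirchner}.

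\subsection{Continuous-Time Consistency (CTC)}

\begin{assum}[CTC]\label{as:ctc}
$\E[Y\mid\fG_1]=y(U,V)$.
\end{assum}

This includes the usual requirement $Y=y(U,V)$, in which $U$ contains all outcome noise.

\subsection{Bounded Temporal Interactions (BTI)}

A \emph{period} is an interval of the form $[s,t)$ or $[s,1]$. Let $u,u'\in\cD$ vanish outside a period $I$. A \emph{local contrast} on $I$ is an operator $D$ of one of the following two forms, to which we assign a size $|D|$:
\[
D=\Delta_u,\quad|D|=\|u\|^{\beta\wedge1};\qquad\qquad D=\Delta_u\Delta_{u'},\quad|D|=(\|u\|\|u'\|)^{\beta/2}.
\]

\begin{defn}\label{def:H}
Fix $\Lambda\ge1$. A measurable $F:\cD\to[0,1]$ belongs to $\cH=\cH(\beta,\Lambda)$ if, for each $k\ge1$, there is a measure $\nu_k$ on $[0,1]^k$ of mass at most $\Lambda^k$ such that
\begin{equation}\label{eq:H}
\sup_{v\in\cD}|D_1\cdots D_kF(v)|\le\nu_k(I_1\times\dots\times I_k)\prod_{i=1}^k|D_i|
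\end{equation}
for all disjoint periods $I_1<\dots<I_k$ and all local contrasts $D_i$ on $I_i$.
\end{defn}

The left side of \eqref{eq:H} is a $k$-way factorial interaction between dose changes in separate periods. The measures $\nu_k$ are unknown, may depend on $F$, and may be singular. Interactions of every order are permitted, and their total strength may grow geometrically with the order.

\begin{assum}[BTI]\label{as:bti}
Either (A) $y(u,\cdot)\in\cH$ for every type $u$, or (B) the mean response $F$ belongs to $\cH$.
\end{assum}

\begin{prop}[BTI for Examples 1--3]\label{prop:ex}
In each example the mean response belongs to $\cH(\beta,\Lambda)$ for some finite $\Lambda$. In Examples 1 and 3, $\Lambda$ depends only on $b$ and $d$. In Example 2, each subject's response belongs to $\cH(\beta,\Lambda)$.
\end{prop}

The proof is in Appendix~\ref{app}.

\subsection{Continuous-Time Positivity (CTP)}

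\begin{assum}[CTP]\label{as:ctp}
Either (A) the eigenvalues of $\sigma$ lie in $[A^{-1},A]$, or (B) $\sigma$ is the identity matrix and $J=0$.
\end{assum}

Any constant invertible volatility reduces to the identity by a linear change of units.

\section{Identification results}

For $p\in\{2,\infty\}$, the \emph{general model} $\cM^g_p(\delta)$ consists of all DGPs satisfying Assumption~\ref{as:set}, BID$_p$, CTC, BTI-A and CTP-A. The \emph{constant volatility model} $\cM^c_p(\delta)$ is defined in the same way with BTI-B and CTP-B. Positive constants $c,C$ depend only on $q,\beta,\Lambda,A$, and on $\eta$ where it appears. They may change from line to line.

\subsection{Main identification theorem}

\begin{thm}[Main]\label{thm:main}
Let $\beta\in(0,2]$, $\gamma=2\beta/(2\beta+q+2)$ and $\eta>0$. For all sufficiently small $\delta>0$:
\begin{enumerate}
\item[(i)] $c\,\delta^{\gamma}\le\omega(\cM^c_2(\delta))\le C\delta^{\gamma-\eta}$.
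\item[(ii)] Both $\omega(\cM^c_\infty(\delta))$ and $\omega(\cM^g_\infty(\delta))$ lie between $c\,\delta^{\beta/(\beta+1)}$ and $C\delta^{\beta/(\beta+1)}$.
\item[(iii)] $c\,(\log\frac1\delta)^{-\beta/2}\le\omega(\cM^g_2(\delta))\le C(\log\log\frac1\delta)^{\beta}(\log\frac1\delta)^{-\beta/2}$.
\end{enumerate}
In particular, $\theta$ is point-identified in all four models when $\delta=0$.
\end{thm}

\begin{remark}
For a scalar treatment and $\beta=1$, the three widths are essentially $\delta^{2/5}$, $\delta^{1/2}$ and $(\log1/\delta)^{-1/2}$. None is $O(\delta)$, so no bound that is linear in the information drift can be valid.
\end{remark}

\begin{remark}
The lower bounds use additive responses, no covariates and no jumps. Part (iii) holds for every $A>1$, so the volatility may be confined to an arbitrarily narrow range.
\end{remark}

The upper bound in (i) rests on the next theorem, which we prove in Section~\ref{sec:weights}. Sections~\ref{sec:upper} and~\ref{sec:lower} then prove Theorem~\ref{thm:main}.

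\subsection{Weights for a deterministic plan}\label{sec:weights}

\begin{thm}[Weighting]\label{thm:weights}
Let $0<\eta<\beta$. For each $\eps\in(0,1]$ there is a function $K^\eps$ of the values of a path at $O(\eps^{-2})$ equally spaced times such that
\[
\sup_{F\in\cH}\Big|\int K^\eps F\dd\WW-F(0)\Big|\le C\eps^{\beta-\eta},\qquad\|K^\eps\|_{L^2(\WW)}\le C\eps^{-(q+2)/2-\eta}.
\]
\end{thm}

\begin{proof}
Let $l_0\ge1$ be an integer, to be chosen in step (4). In this proof the constants $C$ do \emph{not} depend on $l_0$, while the constants $C_0$ may. Fix $F\in\cH$, and write $\mu F=\int F\dd\mu$.

\medskip
(1) \emph{We expand the point mass at $0$ in pinned Brownian motions.}

For a finite set $R\subset[0,1]$ containing $0$ and $1$, the \emph{gaps} of $R$ are the periods between its consecutive points. Let $\WW_R$ be the law of a path made of independent Brownian bridges from $0$ to $0$ on these gaps. For a finite set $Q$ disjoint from $R$, put
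\[
\WW[R;Q]=\sum_{Q'\subseteq Q}(-1)^{|Q\setminus Q'|}\,\WW_{R\cup Q'} .
\]
For disjoint $R,Q,E$, M\"obius inversion gives
\begin{equation}\label{eq:mob}
\WW[R\cup E;Q]=\sum_{E'\subseteq E}\WW[R;Q\cup E'].
\end{equation}

Let $\cT_l=\{i2^{-l}:0\le i\le2^l\}$. Its gaps are the dyadic intervals of \emph{level} $l$. Write $c_I$ for the midpoint of a dyadic interval $I$, and $|I|$ for its length. For a finite, possibly empty, set $S$ of dyadic intervals of levels at least $l_0$, define
\[
R_S=\cT_{l_0}\cup\{\text{endpoints of the intervals in }S\},\qquad Q_S=\{c_I:I\in S\}.
\]
Call $S$ \emph{admissible} if $R_S\cap Q_S=\emptyset$. The intervals of an admissible set may be nested. From now on, all sets $S$ are admissible. We claim that, for $l_0\le l\le n$,
\begin{equation}\label{eq:expand}
\WW_{\cT_n}=\sum_{S\text{ with levels in }[l,n)}\WW[\cT_l\cup R_S;Q_S].
\end{equation}
For $l=n$ this is trivial. Suppose it holds for $l+1$, and consider the term indexed by $S$. The set $\cT_{l+1}\cup R_S$ is the disjoint union of $\cT_l\cup R_S$ and the set $E$ of level-$l$ midpoints outside $R_S$. Apply \eqref{eq:mob}. The subsets $E'\subseteq E$ correspond exactly to the admissible ways of adding level-$l$ intervals to $S$, and the endpoints of those intervals already lie in $\cT_l$. This proves \eqref{eq:expand} for $l$.

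By \eqref{eq:H} with $k=1$, the bounded functional $F$ is uniformly continuous in the supremum norm. Under $\WW_{\cT_n}$ the norm of the path tends to $0$ in probability. Hence
\begin{equation}\label{eq:lim}
F(0)=\lim_{n\to\infty}\ \sum_{S\text{ with levels in }[l_0,n)}\WW[R_S;Q_S]F .
\end{equation}

For $I\in S$, let $\Gamma_I$ be the gap of $R_S$ containing $c_I$. Then $\Gamma_I\subseteq I$. These gaps are distinct, and hence \emph{disjoint}, because two different dyadic intervals cannot each contain the other's midpoint in their interiors. Let $e_I$ be the tent function on $\Gamma_I$ with peak value $1$ at $c_I$. A bridge on $\Gamma_I$ is the sum of a bridge pinned at $c_I$ and an independent term $\xi_Ie_I$, where $\xi_I$ is a centered Gaussian vector with coordinate variances at most $|I|/4$. With $X\sim\WW_{R_S\cup Q_S}$ and all variables independent,
\[
\WW[R_S;Q_S]F=\E\Big[\prod_{I\in S}(1-T_{\xi_Ie_I})F(X)\Big].
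\]

\medskip
(2) \emph{We replace exact pinning by a sum over precisions.}

Call the points of $P_S=(R_S\cup Q_S)\setminus\{0\}$ \emph{pins}. Their number $N_S$ satisfies
\[
|S|\le N_S\le3|S|+2^{l_0}.
\]
Let $h_p$ be the length of the shortest gap of $R_S\cup Q_S$ adjacent to the pin $p$. The \emph{nodes} of $S$ are the points of $R_S\cup Q_S$ together with the midpoints of its gaps. They divide $[0,1]$ into $2N_S$ periods, called \emph{cells}. Each cell is adjacent to at most one pin. Let $\chi_p$ be linear on each cell, equal to $1$ at $p$, and equal to $0$ at all other nodes.

Take further independent variables $\zeta_p$, uniform on the unit ball of $\R^q$, and set
\[
u_{p,i}=2^{-i}\sqrt{h_p}\,\zeta_p\chi_p,\qquad\Theta_{p,0}=T_{u_{p,0}},\qquad\Theta_{p,i}=T_{u_{p,i}}-T_{u_{p,i-1}}\quad(i\ge1).
\]
An \emph{index} is a pair $\lambda=(S,j)$ with $j\in\{0,1,\dots\}^{P_S}$. Define a signed measure $\mu_\lambda$ and a scale $x_\lambda\le1$ by
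\begin{equation}\label{eq:mu}
\mu_\lambda F=\E\Big[\prod_{p\in P_S}\Theta_{p,j_p}\prod_{I\in S}(1-T_{\xi_Ie_I})F(X)\Big],\qquad x_\lambda=\prod_{I\in S}|I|^{1/2}\prod_{p\in P_S}2^{-j_p}.
\end{equation}
The sum of $\mu_{(S,j)}F$ over $j\in\{0,\dots,n\}^{P_S}$ telescopes. By uniform continuity it tends to $\WW[R_S;Q_S]F$ as $n\to\infty$.

\medskip
(3) \emph{We bound a single term.}

Let $O_{S,r}$ be the set of $t\in[0,1]^r$ such that every $I\in S$ contains a coordinate of $t$. We show that, for $\lambda\ne(\emptyset,0)$,
\begin{equation}\label{eq:term}
|\mu_\lambda F|\le C^{N_S}x_\lambda^\beta\sum_{r=1}^{2N_S}\nu_r(O_{S,r}).
\end{equation}

We have $2-T_u-T_{-u}=\Delta_u\Delta_{-u}$, and the variables $\xi_I,\zeta_p$ are independent and symmetric. In \eqref{eq:mu} we may therefore replace $1-T_{\xi_Ie_I}$ by $\frac12\Delta_{\xi_Ie_I}\Delta_{-\xi_Ie_I}$. When $j_p\ge1$, we may replace $\Theta_{p,j_p}$ by a difference of two operators $\frac12\Delta_u\Delta_{-u}$, with $u=u_{p,j_p-1}$ and $u=u_{p,j_p}$.

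Split each such $\pm u$ into its restrictions $u',u''$ to the cells on either side of $p$, and use $\Delta_{u'+u''}=\Delta_{u'}+T_{u'}\Delta_{u''}$. This produces at most $C^{N_S}$ terms. Apart from a translation and a coefficient of modulus at most $1$, each term is a product of
\begin{itemize}
\item two \emph{gap differences} for each $I\in S$, with increments of norm $|\xi_I|$ supported on $\Gamma_I$;
\item two \emph{pin differences} for each $p$ with $j_p\ge1$, each with an increment of norm at most $2^{1-j_p}\sqrt{h_p}\le1$ supported on one cell adjacent to $p$.
\end{itemize}
A cell carries at most two pin differences. Each $\Gamma_I$ is a union of four cells, and a pin adjacent to one of these cells has $h_p\le|I|$.

Any difference can be discarded at the cost of a factor $2$, since $\sup|\Delta_uf|\le2\sup|f|$. We keep all pin differences. If $\Gamma_I$ carries $i\le1$ of them, we keep $2-i$ of its gap differences and regard the two retained differences as one local contrast on $\Gamma_I$. If $\Gamma_I$ carries at least two, we discard both of its gap differences. All pin differences not yet grouped are grouped by cell.

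The result is a product of local contrasts on disjoint periods $E_1<\dots<E_r$, with $1\le r\le2N_S$. The periods do not depend on $X$, $\xi$ or $\zeta$. Every $I\in S$ contains one of them, so $E_1\times\dots\times E_r\subseteq O_{S,r}$.

Now apply \eqref{eq:H}. A retained gap difference contributes $|\xi_I|^{\beta/2}$. A pin difference contributes at most $2\cdot2^{-\beta j_p/2}h_p^{\beta/4}$. Each $\Gamma_I$ carries at least two retained differences, and $\E|\xi_I|^s\le C|I|^{s/2}$ for $0\le s\le2$. After taking expectations, the product of the sizes is therefore at most
\[
C^{N_S}\prod_{I\in S}|I|^{\beta/2}\prod_{p\in P_S}2^{-\beta j_p}=C^{N_S}x_\lambda^\beta .
\]
This proves \eqref{eq:term}.

\medskip
(4) \emph{We sum the terms and bound the bias.}

Put $s_0=\sum_{l\ge l_0}2^{-l\eta/2}$. A point of $[0,1]$ lies in exactly one dyadic interval of each level. Hence, for every $t\in[0,1]^r$,
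\[
\sum_{|S|=k}\one\{t\in O_{S,r}\}\prod_{I\in S}|I|^{\eta/2}\le\frac{(rs_0)^k}{k!}\le e^rs_0^k .
\]
Also $\sum_j\prod_p2^{-\eta j_p}=(1-2^{-\eta})^{-N_S}$. Writing $n_k=3k+2^{l_0}$, we obtain from \eqref{eq:term} that
\[
\sum_\lambda x_\lambda^{\eta-\beta}|\mu_\lambda F|\le1+\sum_{k\ge0}C^{n_k}s_0^k\sum_{r=1}^{2n_k}(e\Lambda)^r\le1+\sum_{k\ge0}C_1^{n_k}s_0^k ,
\]
where $C_1$ does not depend on $l_0$. Choose $l_0$ so large that $C_1^3s_0\le\frac12$. The right side is then at most $C_0$. In particular, $\sum_\lambda\mu_\lambda F$ converges absolutely. By \eqref{eq:lim} and step (2), its sum is $F(0)$. Consequently
\begin{equation}\label{eq:bias}
\Big|F(0)-\sum_{x_\lambda\ge\eps}\mu_\lambda F\Big|\le C_0\,\eps^{\beta-\eta}.
\end{equation}

\medskip
(5) \emph{We show that $\mu_\lambda$ has a density $K_\lambda$ with respect to $\WW$, depending only on the values at the nodes of $S$, and that}
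\begin{equation}\label{eq:dens}
\|K_\lambda\|_2^2\le C^{N_S}x_\lambda^{-q}.
\end{equation}

Let $g_1,\dots,g_N$ be the successive gap lengths of $R_S\cup Q_S$, where $N=N_S$. We first prove
\begin{equation}\label{eq:gaps}
\frac{\prod_ig_i}{\prod_ph_p}=\prod_{i<N}\max\Big(1,\frac{g_i}{g_{i+1}}\Big)\le\prod_{I\in S}\frac2{|I|}.
\end{equation}
The equality follows from the definition of $h_p$. Denote the middle product by $\Upsilon$. It does not increase when a term is deleted from the sequence $(g_i)$.

Start from $\cT_{l_0}$, for which $\Upsilon=1$. Insert the endpoints and midpoint of each $I\in S$, in order of nonincreasing length. When $I$ is reached, all existing points are multiples of $h=|I|/2$, and none is interior to $I$. So one gap length $g$ is replaced by $(g',h,h,g'')$, where each of $g',g''$ is absent or lies in $[h,g]$. Replacing $g$ by the longer sequence $(g,g',h,h,g'',g)$ would multiply $\Upsilon$ by exactly $g/h\le2/|I|$. Deleting the two extra terms proves \eqref{eq:gaps}.

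Expanding \eqref{eq:mu} writes $\mu_\lambda$ as a sum, with signs, of at most $4^N$ probability measures. Each is the law $\pi$ of a sum $X'+z$ of independent terms. Here $X'\sim\WW_R$ for some $R_S\subseteq R\subseteq R_S\cup Q_S$, and
\[
z=\sum_{p\in P_S}r_p\zeta_p\chi_p,\qquad2^{-j_p}\sqrt{h_p}\le r_p\le\sqrt{h_p}.
\]
Since $\int\dot\chi_p^2\dd t\le4/h_p$, the energy $\int|\dot z|^2\dd t$ is at most $4N$. Let $\bar z$ interpolate $z$ linearly between the points of $R$. Interpolation is an orthogonal projection for the energy, so $\bar z$ and $z-\bar z$ also have energy at most $4N$.

The path $z-\bar z$ vanishes on $R$. The Cameron--Martin formula for $\WW_R$, applied conditionally on $\zeta$, and the Cauchy--Schwarz inequality give
\[
\big(\E|f(X'+z)|\big)^2\le e^{4N}\,\E f(X'+\bar z)^2
\]
for every measurable $f$. Given its values on $R$, the path $X'+\bar z$ has the same conditional law as Brownian motion. Its density with respect to $\WW$ is thus the ratio of the densities of these values, and is at most
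\[
C^N\prod_{p\in R\setminus\{0\}}r_p^{-q}\prod_{\text{gaps }\Gamma\text{ of }R}|\Gamma|^{q/2}\le C^N\prod_{p\in P_S}2^{qj_p}\left(\frac{\prod_{\text{gaps }\Gamma\text{ of }R}|\Gamma|}{\prod_{p\in R\setminus\{0\}}h_p}\right)^{q/2}.
\]
For $R=R_S\cup Q_S$, the last ratio is bounded by \eqref{eq:gaps}. Removing a midpoint $c_I$ whose adjacent gaps have lengths $g,g'$ multiplies the ratio by $(g+g')/\max(g,g')\le2$. Therefore $(\pi|f|)^2\le C^Nx_\lambda^{-q}\|f\|_2^2$, and $\pi$ has a density satisfying the bound in \eqref{eq:dens}.

Finally, $z$ is linear on cells and $R$ consists of nodes. So $\pi$ and $\WW$ have the same conditional law given the values at the nodes, and the density is a function of those values. Summing over the measures $\pi$ completes this step.

\medskip
(6) \emph{We use near orthogonality to bound the variance.}

Let $\lambda=(S,j)$ and $\lambda'=(S',j')$. Suppose some $I\in S$ has no node of $S'$ in its interior. Then $K_{\lambda'}$ is unchanged when a multiple of $e_I$ is added to the path, so \eqref{eq:mu} gives
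\[
\langle K_\lambda,K_{\lambda'}\rangle=\mu_\lambda K_{\lambda'}=0.
\]
All expectations involved are finite by step (5). Write $\lambda\sim\lambda'$ if every interval of $S$ has a node of $S'$ in its interior and every interval of $S'$ has a node of $S$ in its interior. All other pairs are orthogonal.

At each level, at most $2N_S$ dyadic intervals have a node of $S$ in their interior. Summing over $j'$ and then over subsets of these intervals gives
\begin{equation}\label{eq:nbr}
\sum_{\lambda'\sim\lambda}x_{\lambda'}^\eta\le C_0\prod_{l\ge l_0}\big(1+C2^{-l\eta/2}\big)^{2N_S}\le C_0C^{N_S}.
\end{equation}
In the same way, for any constant $C\ge1$ there is $C'$ such that
\begin{equation}\label{eq:count}
\sum_\lambda C^{N_S}x_\lambda^{2+\eta}\le C_0\prod_{l\ge l_0}\big(1+C'2^{-l(1+\eta/2)}\big)^{2^l}<\infty .
\end{equation}
Define
\[
K^\eps=\sum_{x_\lambda\ge\eps}K_\lambda ,
\]
which is a finite sum by \eqref{eq:count}. We use the inequality
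\[
2\|K_\lambda\|_2\|K_{\lambda'}\|_2\le\|K_\lambda\|_2^2(x_{\lambda'}/x_\lambda)^\eta+\|K_{\lambda'}\|_2^2(x_\lambda/x_{\lambda'})^\eta
\]
and the symmetry of $\sim$, followed by \eqref{eq:dens}, \eqref{eq:nbr} and \eqref{eq:count}:
\[
\|K^\eps\|_2^2\le\sum_{x_\lambda\ge\eps}\|K_\lambda\|_2^2\,x_\lambda^{-\eta}\sum_{\lambda'\sim\lambda}x_{\lambda'}^\eta\le C_0\sum_{x_\lambda\ge\eps}C^{N_S}x_\lambda^{-q-\eta}\le C_0\,\eps^{-q-2-2\eta}.
\]
Together with \eqref{eq:bias}, this proves both inequalities. If $x_\lambda\ge\eps$, every $I\in S$ has $|I|\ge\eps^2$. So all nodes used lie in one dyadic grid of mesh at least $\min(\eps^2/4,2^{-l_0-1})$.
\end{proof}

\subsection{Upper bounds on the identification width}\label{sec:upper}

We first remove the information drift by a change of measure. Let $\tau=\inf\{t:\int_0^t|\alpha_s|^2\dd s\ge1\}$, with $\inf\emptyset=\infty$, and put $\alpha'_t=\alpha_t\one\{t\le\tau\}$. Set $M'_t=B_t+\int_0^t\alpha'_s\dd s$. Define $V'$ by \eqref{eq:V} with $M'$ in place of $M$ and with the same processes $a,\sigma,J$. A prime on a weight means that it is computed from $(V',M')$. Primed and unprimed quantities agree on $\{\tau=\infty\}$.

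Let $\tilde\Prob$ have density $\rho=\cE(-\int\alpha'\cdot\mathrm dB)$ with respect to $\Prob$. By Girsanov's theorem, $M'$ is a $\FG$-Brownian motion under $\tilde\Prob$. This change of measure, like those below, has a continuous density process starting at $1$. It therefore preserves the law of $U$ and the $\FG$-intensity of the jumps.

\begin{lem}\label{lem:compare}
Assume \textup{BID}$_2$. Let $X,X'$ be bounded in modulus by $b$ and equal on $\{\tau=\infty\}$, with $\tilde\E X'^2\le s^2$. Then
\[
|\E X-\tilde\E X'|\le2s\delta+3b\delta^2,\qquad(\E X^2)^{1/2}\le s+3b\delta .
\]
\end{lem}

\begin{proof}
Norms are in $L^2(\Prob)$. We have $\|1-\sqrt\rho\|^2=2\E(1-\sqrt\rho)\le-\E\log\rho\le\delta^2$. Hence $\|X'\|\le s+b\delta$, and
\[
|\E[X'(1-\rho)]|\le\|1-\sqrt\rho\|\,\big(\|X'\|+\|X'\sqrt\rho\|\big)\le\delta(2s+b\delta).
\]
By Markov's inequality, $\Prob(X\ne X')\le\delta^2$. Both claims follow.
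\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}(i)]
We may assume $\eta<\beta$. Let $L=\cE(-\int a\cdot\mathrm dM)$ and $\mathrm d\Q=L'\dd\tilde\Prob$. Under $\Q$, the process $V'$ is a $\FG$-Brownian motion, and hence is independent of $U$. Thus
\begin{equation}\label{eq:ipw}
\tilde\E[K^\eps(V')L'y(U,V')]=\int K^\eps F\dd\WW .
\end{equation}
Put $\ell=\exp\{A^2/2+2A\sqrt{\log(1/\delta)}\}$. Since $\log L'=-\int a\cdot\mathrm dV'+\frac12\int|a|^2\dd t$, the exponential martingale inequality gives $\Q(L'>\ell)\le\delta^2$.

Let $s=\sqrt\ell\,\|K^\eps\|_2$, and let $\psi$ be $K^\eps(V)(L\wedge\ell)$ clipped to $[-s/\delta,s/\delta]$. Replacing $L'$ by $L'\wedge\ell$ changes \eqref{eq:ipw} by at most $\|K^\eps\|_2\,\Q(L'>\ell)^{1/2}\le s\delta$. We have $\tilde\E[K^\eps(V')^2(L'\wedge\ell)^2]\le s^2$, so clipping changes it by at most a further $s\delta$.

Apply Lemma~\ref{lem:compare} with $b=s/\delta$, first to $X=\psi\,y(U,V)$ and then to $X=\psi$. With CTC and Theorem~\ref{thm:weights}, this gives
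\begin{equation}\label{eq:psi}
|\E[\psi Y]-\theta|\le C\eps^{\beta-\eta}+7s\delta,\qquad(\E\psi^2)^{1/2}\le4s .
\end{equation}
Take $\eps=\delta^{2/(2\beta+q+2)}$. Then $s\delta\le C\sqrt\ell\,\eps^{\beta-\eta}\le C\delta^{\gamma-\eta}$, because $\ell=\delta^{-o(1)}$ and $2/(2\beta+q+2)<1$. Now use \eqref{eq:width}.
\end{proof}

\begin{remark}
When $\delta=0$, \eqref{eq:ipw} gives an inverse weighting formula for a deterministic plan:
\[
\theta=\lim_{\eps\to0}\E[K^\eps(V)LY].
\]
The factor $L$ removes measured confounding. The factor $K^\eps$ is the same for all DGPs in the model.
\end{remark}

For parts (ii) and (iii) we steer the treatment towards the plan. For $0<\eps\le1/e$, put
\[
\phi_t=-\sigma_t^{-1}(a_t+\eps^{-2}V_{t-}),\qquad L_\eps=\cE\Big(\int\phi\cdot\mathrm dM\Big),\qquad\mathrm d\Q_\eps=L_\eps'\dd\tilde\Prob .
\]

\begin{lem}\label{lem:steer}
In each of the four models, $\Q_\eps$ is a probability measure, and $|\E_{\Q_\eps}y(U,V')-\theta|\le C\eps^\beta$.
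\end{lem}

\begin{proof}
Suppose first that $\Q_\eps$ is a probability measure. Under it, $B^\eps_t=M'_t-\int_0^t\phi'_s\dd s$ is a $\FG$-Brownian motion, and $V'=V^c+V^J$ with
\begin{equation}\label{eq:ou}
V^c_t=\int_0^te^{-(t-s)/\eps^2}\sigma_s\dd B^\eps_s,\qquad V^J_t=\int_0^te^{-(t-s)/\eps^2}\dd J_s .
\end{equation}
Conditionally on $U$, the variables $V^c_t/\eps$ are centered and uniformly sub-Gaussian. The number $N^J$ of jumps has exponential moments of all orders, bounded in terms of $A$. Moreover,
\begin{equation}\label{eq:jumps}
\int|V^J|\dd t\le A\eps^2N^J,\qquad\int|V^J|^2\dd t\le A^2\eps^2(N^J)^2 .
\end{equation}
It follows that $\E_{\Q_\eps}\int|\phi'|^2\dd t\le C\eps^{-2}$.

To justify the supposition, stop the density when $\int_0^t|\phi'_s|^2\dd s$ reaches $n$. The stopped density defines a probability measure, under which \eqref{eq:ou} and the last bound hold up to the stopping time. The probability of stopping is thus at most $C\eps^{-2}/n$. Hence $\tilde\E L'_\eps\ge1-C\eps^{-2}/n$ for every $n$, and so $\tilde\E L'_\eps=1$.

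In the general model, condition on $U=u$ and put $G=y(u,\cdot)$. In the constant volatility model, $V'$ is independent of $U$, and we put $G=F$. In both cases $G\in\cH$, and it suffices to prove $|\E G(V')-G(0)|\le C\eps^\beta$. Expectations in the rest of this proof are under the relevant conditional law of $\Q_\eps$.

Partition $[0,1]$ into periods $I_i$ of length at most $\eps^2$, with left endpoints $t_i$. Put $\beta'=\beta\wedge1$. By subadditivity,
\[
\|V^J\one_{I_i}\|^{\beta'}\le A\sum_{\text{jump times }s\le t_i+\eps^2}e^{-\beta'(t_i-s)_+/\eps^2},
\]
and the right side has expectation at most $C\eps^2$. Changing the path on one period at a time and using \eqref{eq:H} gives $\E|G(V')-G(V^c)|\le C\eps^2$.

Let $u_i=V^c\one_{I_i}$. Doob's inequality gives $\E\|u_i\|^2\le C\eps^2$. Telescoping twice,
\[
G(V^c)-G(0)=\sum_i\Delta_{u_i}G(0)+\sum_{i<k}\Delta_{u_i}\Delta_{u_k}G(u_1+\dots+u_{i-1}).
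\]
By \eqref{eq:H}, the second sum has expected modulus at most $C\eps^{2\beta'}\le C\eps^\beta$. If $\beta\le1$, the first sum also has expected modulus at most $C\eps^\beta$.

Suppose $\beta>1$, and let $u$ be supported on $I_i$. Then
\[
|\Delta_uG(0)-2\Delta_{u/2}G(0)|=|\Delta_{u/2}^2G(0)|\le\nu_1(I_i)\|u/2\|^\beta .
\]
Hence $\dot G_i(u)=\lim_n2^n\Delta_{2^{-n}u}G(0)$ exists, and $|\Delta_uG(0)-\dot G_i(u)|\le C\nu_1(I_i)\|u\|^\beta$. The map $\dot G_i$ is additive, by $\Delta_{u+u'}-\Delta_u-\Delta_{u'}=\Delta_u\Delta_{u'}$ and \eqref{eq:H}. It also satisfies $|\dot G_i(u)|\le\nu_1(I_i)\|u\|$, so it is a bounded linear functional. Since $V^c$ is a centered integrable random element of the space of continuous paths, $\E\dot G_i(u_i)=0$. The first sum therefore has expectation at most $C\eps^\beta$ in modulus.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}(ii)]
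Take $\eps=\delta^{1/(\beta+1)}\ge\delta$. Here $\tau=\infty$, so the primes can be dropped. By CTC, $\E[L_\eps Y]=\E_{\Q_\eps}[y(U,V)/\rho]$, where
\[
-\log\rho=\int\alpha\cdot\mathrm dB^\eps+\int\alpha\cdot\phi\dd t-\frac12\int|\alpha|^2\dd t .
\]
By \eqref{eq:jumps}, $|\log\rho|\le(\delta/\eps)\,\Xi$ with
\[
\Xi=\Big|\int\frac{\alpha}{\delta}\cdot\mathrm dB^\eps\Big|+C\Big(1+N^J+\int\frac{|V^c_t|}{\eps}\dd t\Big).
\]
The moment bounds following \eqref{eq:ou}, with H\"older's inequality and Jensen's inequality in $t$, give $\E_{\Q_\eps}e^{2\Xi}\le C$. Therefore
\[
\E_{\Q_\eps}|\rho^{-1}-1|\le(\delta/\eps)\,\E_{\Q_\eps}[\Xi e^\Xi]\le C\delta/\eps.
\]
Lemma~\ref{lem:steer} now gives $|\E[L_\eps Y]-\theta|\le C(\eps^\beta+\delta/\eps)\le C\delta^{\beta/(\beta+1)}$. Apply \eqref{eq:width}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}(iii)]
Work first under $\Q_\eps$. We have $\log L'_\eps=\int\phi'\cdot\mathrm dB^\eps+\frac12\int|\phi'|^2\dd t$. It\^o's formula for $|V^c|^2$ gives
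\[
2\eps^{-2}\int|V^c|^2\dd t\le qA^2+2\int V^c\cdot\sigma\dd B^\eps ,
\]
and the last integral has variance at most $C\eps^2$. By Chebyshev's inequality and the exponential moment of $N^J$, the three bounds
\[
\int|V^c|^2\dd t\le C\eps^2,\qquad N^J\le2\log(1/\eps),\qquad\Big|\int\phi'\cdot\mathrm dB^\eps\Big|\le\eps^{-2}
\]
hold with probability at least $1-C\eps^2$. On this event, \eqref{eq:jumps} gives
\[
L'_\eps\le\ell:=\exp\{C_2\eps^{-2}\log^2(1/\eps)\}.
\]
Put $\psi=L_\eps\wedge\ell$. Lemma~\ref{lem:steer} yields $|\tilde\E[\psi'y(U,V')]-\theta|\le C\eps^\beta$. Lemma~\ref{lem:compare} with $s=b=\ell$ then gives
\[
|\E[\psi Y]-\theta|\le C\eps^\beta+5\ell\delta.
\]
Take $\eps=\sqrt{2C_2}\,(\log\log\frac1\delta)(\log\frac1\delta)^{-1/2}$, so that $\ell\le\delta^{-1/2}$ for small $\delta$, and apply \eqref{eq:width}.
\end{proof}

\subsection{Sharpness}\label{sec:lower}

All the lower bounds explain the same data in two ways, once by a causal effect and once by confounding.

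\begin{lem}\label{lem:two}
Suppose that $a=0$, $J=0$, there are no covariates, and $\FF$ is generated by $M$. Let $G:\cD\to[-\frac14,\frac14]$ be measurable, and write $G(V)=\E G(V)+\int\vartheta\cdot\mathrm dM$. Then there are two DGPs with this treatment process and the same observable law whose estimands differ by $G(0)-\E G(V)$. The first has $y(u,\cdot)=\frac12+G$ and $\alpha=0$. In the second, every $y(u,\cdot)$ is constant and $|\alpha|\le4|\vartheta|$.
\end{lem}

\begin{proof}
Draw $Y\in\{0,1\}$ with $\Prob(Y=1\mid V)=\frac12+G(V)$. In the first DGP let $U$ be constant. In the second let $U=Y$ and $y(u,v)=u$. Both satisfy CTC, and their estimands are $\frac12+G(0)$ and $\frac12+\E G(V)$.

The martingale $\pi_t=\Prob(Y=1\mid\fF_t)$ takes values in $[\frac14,\frac34]$ and satisfies $\mathrm d\pi=\vartheta\cdot\mathrm dM$. Conditioning on $Y=1$ changes the law of $M$ by the density $\pi_1/\pi_0$, so by Girsanov's theorem $M$ acquires the drift $\vartheta/\pi$. Conditioning on $Y=0$ gives the drift $-\vartheta/(1-\pi)$. These are the two values of $\alpha$ in the second DGP.
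\end{proof}

We use $G(v)=\int f(t,v_t)\dd t$ with $\|f(t,\cdot)\|_\beta\le\frac14$. Then $\frac12+G\in\cH$, with $\nu_1$ equal to Lebesgue measure and $\nu_k=0$ for $k\ge2$. Both DGPs satisfy BTI-A and BTI-B.

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}(i) and (ii)]
Let $V=M$. Choose a nonzero smooth $\chi\ge0$ supported in $[\frac13,\frac23]$, and a smooth compactly supported $\varphi$ on $\R^q$ with $\nabla^2\varphi(0)>0$. Put
\[
g(t,x)=c_1\eps^{\beta+2}\chi(t)\varphi(x/\eps),\qquad f=\partial_tg+\tfrac12\nabla^2g .
\]
By \eqref{eq:scale}, $\|f(t,\cdot)\|_\beta\le\frac14$ for a small enough constant $c_1$. By \eqref{eq:ito}, $\E G(V)=0$ and $\vartheta_t=-\nabla g(t,V_t)$. Also $G(0)=c\,\eps^\beta$.

The density of $V_t$ is bounded for $t\ge\frac13$. After decreasing $c_1$, we therefore have
\[
4|\vartheta|\le\eps^{\beta+1},\qquad16\,\E\int|\vartheta|^2\dd t\le\eps^{2\beta+2+q}.
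\]
Apply Lemma~\ref{lem:two} with $\eps=\delta^{2/(2\beta+q+2)}$ for (i), and with $\eps=\delta^{1/(\beta+1)}$ for (ii).
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}(iii)]
We construct a volatility that cancels the cumulative effect \emph{exactly}, except on an exponentially rare event. It suffices to take $q=1$, since the other coordinates can be independent Brownian motions.

For $i\ge0$, let stage $i$ be the period $[1-2^{-i},1-2^{-i-1})$, of length $h_i=2^{-i-1}$. Put $\eps_i=2^{-i}\eps$. During stage $i$, set
\[
f(t,x)=c_1\eps_i^\beta\cos(x/\eps_i),\qquad\sigma_t^{-2}=1+\kappa_i\cos(V_t/\eps_i).
\]
Here $c_1$ is small enough that $\|f(t,\cdot)\|_\beta\le\frac14$. The control $\kappa_i\in[-\kappa,\kappa]$ is chosen at the start of the stage, and $\kappa\in(0,\frac12]$ is a constant small enough for CTP-A to hold.

Let $X_i=\int_0^{1-2^{-i}}f(t,V_t)\dd t$ and $b_i=c_1\kappa\eps_i^\beta h_i/2$. Choose $\kappa_i=-\kappa X_i/b_i$ if $|X_i|\le b_i$, and $\kappa_i=0$ otherwise. On each stage the equation $\mathrm dV=\sigma\dd M$ has a smooth nondegenerate coefficient. It thus has a strong solution, which extends continuously to $t=1$ and generates the same filtration as $M$.

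If $|X_i|\le b_i$, our choice of $\kappa_i$ gives
\[
X_{i+1}=c_1\eps_i^\beta E_i,\qquad E_i=\int_{\text{stage }i}\big\{\cos(V_t/\eps_i)-\kappa_i/2\big\}\dd t .
\]
The function $H(x)=-(1-\kappa_i^2/2)\cos x-(\kappa_i/8)\cos2x$ satisfies
\[
H''(x)=(\cos x-\kappa_i/2)(1+\kappa_i\cos x).
\]
So the integrand of $E_i$ is $H''(V_t/\eps_i)\sigma_t^2$, and It\^o's formula gives
\[
\Big|E_i+2\eps_i\int_{\text{stage }i}H'(V_t/\eps_i)\dd V_t\Big|\le C\eps_i^2 .
\]
The stochastic integral has quadratic variation at most $Ch_i$, and $h_i/\eps_i^2=2^{i-1}/\eps^2$. For small $\eps$, the exponential martingale inequality gives
\[
\Prob(|E_i|>\kappa h_i/16)\le2\exp(-c\,2^i/\eps^2).
\]

If $|X_i|\le b_i$ and $|E_i|\le\kappa h_i/16$, then $|X_{i+1}|\le b_i/8\le b_{i+1}$. Since $X_0=0$ and $b_i\to0$, we conclude that $G(V)=\lim_iX_i=0$ outside an event of probability at most $Ce^{-c/\eps^2}$. On the other hand, $G(0)\ge c_1\eps^\beta/2$.

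Take $\eps^2=c_2/\log(1/\delta)$ with $c_2$ small. Then
\[
16\,\E\int|\vartheta|^2\dd t\le16\,\E G(V)^2\le\Prob(G(V)\ne0)\le\delta^2,
\]
and $|\E G(V)|\le\delta^2$. Lemma~\ref{lem:two} gives the lower bound in (iii).

This completes parts (i)--(iii). The last assertion of Theorem~\ref{thm:main} follows because each model at $\delta=0$ is contained in the corresponding model for every $\delta>0$.
\end{proof}

\begin{remark}
Smoothness alone would not give part (i). For $\beta\le1$, the functional $G(v)=\frac14(\eps-\|v\|)_+^\beta$ is $\beta$-H\"older in the supremum norm. It is nonzero with Wiener probability at most $Ce^{-c/\eps^2}$. By Lemma~\ref{lem:two}, replacing $\cH$ by that H\"older class makes the width at least $c(\log1/\delta)^{-\beta/2}$, even at constant volatility.
\end{remark}

\section{Consequences for estimation}

Suppose that $n$ independent copies of $(V,Z,Y)$ are observed. As in \citet{sun}, assume that the treatment mechanism can be calculated, so estimators may use the functionals $a$ and $\sigma$. Sampling error then acts like an additional information budget of $1/n$.

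\begin{cor}[Minimax rates]\label{cor:est}
Let $\delta\ge0$, and suppose that $\delta_n=(\delta^2+1/n)^{1/2}$ is sufficiently small. The minimax root mean squared error for $\theta$ over $\cM^c_2(\delta)$ obeys the two bounds of Theorem~\ref{thm:main}(i), with $\delta_n$ in place of $\delta$. Over $\cM^g_2(\delta)$ it obeys those of Theorem~\ref{thm:main}(iii), again with $\delta_n$. In particular, under NID the two rates are
\[
n^{-\beta/(2\beta+q+2)+o(1)}\qquad\text{and}\qquad(\log n)^{-\beta/2+o(1)} .
\]
\end{cor}

The proof is in Appendix~\ref{app}.

\begin{remark}
The error bounds for our weights never use the fact that $M$ is an $\FF$-Brownian motion. They remain valid for any $\FF$-predictable working drift $\hat a$ bounded by $A$, provided BID is imposed on $\alpha+\sigma^{-1}(a-\hat a)$. One bound therefore covers unmeasured confounders, a misspecified treatment drift, and covariates recorded only at discrete times.
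\end{remark}

\section{Discussion}

With nondegenerate Brownian noise and a regular response, the absence of information drift identifies the effect of a deterministic plan without a model for individual effects. The stability of that conclusion depends on how confounding is measured and on the volatility of the treatment. The second dependence is easy to overlook, because volatility is observable and does not itself violate NID. Yet it changes how long a subject spends near each dose, and can thereby cancel a cumulative effect for nearly every subject.

The results have limits. The widths are worst cases over observable laws, and parts (i) and (iii) of Theorem~\ref{thm:main} determine the exponents but not the lower-order factors. We assume bounded outcomes and coefficients, and a common initial dose. The constant in Theorem~\ref{thm:weights} grows quickly with $\Lambda$ and $1/\eta$, so we make no claim about the finite-sample performance of these particular weights.

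Several questions remain. (1) Which restrictions on history-dependent volatility restore a polynomial width under an information budget? (2) What are the widths for $\beta>2$, and for treatments driven only by jumps? (3) What are the exact endpoints of the identified set at a given observable law?

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition \ref{prop:ex}}

\begin{proof}
We may assume $b\ge1$.

(1) \emph{Products.} Let $\Pi(v)=\prod_{i=1}^N\varphi_i(v_{t_i})$ with $t_1\le\dots\le t_N$ and $\|\varphi_i\|_\beta\le b$. Suppose that the period $I_j$ contains $n_j$ of these times. The expression $D_1\cdots D_k\Pi$ factors over the periods. By the product rule for differences, the factor for $I_j$ is at most $n_j^2b^{n_j}|D_j|$ in modulus. Hence
\[
|D_1\cdots D_k\Pi|\le(2b)^N\prod_jn_j|D_j| .
\]
So \eqref{eq:H} holds with $\nu_k$ placing mass $(2b)^N$ at each point $(t_{i_1},\dots,t_{i_k})$ with $i_1<\dots<i_k$. Its total mass is at most $(4b)^N$. It follows that a $[0,1]$-valued mixture $\int\Pi\dd\varpi$ of such products, with a signed mixing measure $\varpi$, lies in $\cH(\beta,\Lambda)$ whenever $\int(4b)^N\dd|\varpi|\le\Lambda$.

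(2) \emph{Example 1.} Construct the events by thinning $d$ independent Poisson processes of rate $b$. Condition on $\xi$ and on the $N$ candidate events, and sum over the $2^N$ patterns of acceptance. A pattern fixes the history, and hence the outcome. Its probability is a product of $N$ factors of the form $\varphi_r/b$ or $1-\varphi_r/b$. Each factor is a function of one value $v_{t_i}$ and has norm at most $1$. Step (1) applies with $\Lambda=\E8^N=e^{7bd}$.

(3) \emph{Example 3.} Let $X$ now be a Brownian motion, and put $M^r_t=\int_0^tb_r(s,X)\cdot\mathrm dX_s$. Girsanov's theorem and the $L^2$-convergent iterated integral expansion of a stochastic exponential give
\[
F(v)=\sum_{N\ge0}\ \sum_{r_1,\dots,r_N}\E\Big[g(X)\int_{t_1<\dots<t_N}\prod_{i=1}^N\varphi_{r_i}(t_i,v_{t_i})\dd M^{r_1}_{t_1}\cdots\mathrm dM^{r_N}_{t_N}\Big].
\]
By the It\^o isometry, each expectation is a linear functional of the deterministic integrand, with norm at most $1$ on $L^2$ of the simplex. It is therefore represented by a kernel of $L^1$ norm at most $(N!)^{-1/2}$. Step (1) applies with $\Lambda=\sum_N(4bd)^N/\sqrt{N!}$.

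(4) \emph{Example 2.} Let $\Psi(f)=g(x_1)$, where the state is driven by the input $f\in L^1([0,1];\mathbb C^d)$ and $\mathbb C^d$ has the $\ell^1$ norm. Extend $b_r$ and $g$ holomorphically to a neighborhood of the compact state set. By Gronwall's inequality and holomorphic dependence on parameters, there are $r_0,C_\Psi>0$ such that $\Psi$ is holomorphic and bounded by $C_\Psi$ within $L^1$ distance $2r_0$ of the $\mathcal C$-valued inputs.

Fix $v$ and local contrasts $D_1,\dots,D_k$ on disjoint periods $I_1<\dots<I_k$. On $I_j$, interpolate linearly between the two inputs occurring in $D_j$, or bilinearly between the four. For parameters in $[0,1]$ the input remains $\mathcal C$-valued. The contrast $D_1\cdots D_k$ of the response is the integral, over a unit cube, of the mixed derivative of $\Psi$ in all these parameters.

Put $z_j=3kbd|I_j|/r_0$ and $\varrho_j=\min(z_j^{-1},z_j^{-1/2})$. For a single difference, move its parameter in a complex disc of radius $\varrho_j/|D_j|$. For a double difference, use the radii $\varrho_j\|u\|^{-\beta/2}$ and $\varrho_j\|u'\|^{-\beta/2}$. The input on $I_j$ then moves in $L^1$ by at most $bd|I_j|(2\varrho_j+\varrho_j^2)\le r_0/k$. Cauchy's estimate bounds the mixed derivative by
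\[
C_\Psi\prod_j\max(z_j,z_j^2)|D_j|\le C_\Psi\prod_jz_je^{z_j}|D_j|\le(Ck)^k\prod_j|I_j||D_j| ,
\]
where we used $\sum_jz_j\le3kbd/r_0$. Take $\nu_k$ to be $(Ck)^k$ times Lebesgue measure on the ordered simplex. Its mass is at most $(Ce)^k$. The same measures serve for all subjects, and hence for the mean response.
\end{proof}

\subsection{Proof of Corollary \ref{cor:est}}

\begin{proof}
For the upper bounds, use the sample mean of $\psi Y$, with the weight $\psi$ of Section~\ref{sec:upper} constructed for the budget $\delta_n\ge\delta$. Its bias was bounded there. Its standard deviation is at most $(\E\psi^2)^{1/2}\delta_n$. In case (i) this is at most $4s\delta_n$, by \eqref{eq:psi}. In case (iii) it is at most $\ell\delta_n$. Both are within the stated bounds.

For the lower bounds, the minimax risk is at least half the identification width. Next, take the treatment process and the functional $G$ constructed in Section~\ref{sec:lower} for the budget $n^{-1/2}$. In both cases $\E G(V)^2\le1/(16n)$. Compare the unconfounded DGPs with binary outcomes and responses $\frac12+G$ and $\frac12$. They have the same treatment mechanism, and the Kullback--Leibler divergence between their sample laws is at most $4n\E G(V)^2\le\frac14$. Le Cam's two-point bound shows that the risk is at least $c\,G(0)$. The two lower bounds combine because $\max(\delta,n^{-1/2})\ge\delta_n/\sqrt2$.
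\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Ankirchner et al.(2006)]{ankirchner} Ankirchner, S., Dereich, S. and Imkeller, P. (2006). The Shannon information of filtrations and the additional logarithmic utility of insiders. \emph{Annals of Probability} 34, 743--778.

\bibitem[Barnard et al.(2026)]{barnard} Barnard, M., Huling, J. D. and Wolfson, J. (2026). Causal inference for functional treatments with stochastic policies. arXiv:2606.27518.

\bibitem[Bertin and Klutchnikoff(2019)]{bertin} Bertin, K. and Klutchnikoff, N. (2019). Adaptive regression with Brownian path covariate. arXiv:1907.11284.

\bibitem[Donoho and Liu(1991)]{donoho} Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Annals of Statistics} 19, 633--667.

\bibitem[Gill and Robins(2001)]{gill} Gill, R. D. and Robins, J. M. (2001). Causal inference for complex longitudinal data: the continuous case. \emph{Annals of Statistics} 29, 1785--1811.

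\bibitem[Jiang et al.(2026)]{jiang} Jiang, Z., Cui, E. and Huling, J. D. (2026). Estimating causal effects of functional treatments with modified functional treatment policies. arXiv:2602.09145.

\bibitem[Jirak et al.(2025)]{jirak} Jirak, M., Kneip, A., Meister, A. and Pahl, M. (2025). Nonparametric local polynomial regression for functional covariates. arXiv:2504.05819.

\bibitem[Jung and Kang(2026)]{jung} Jung, Y. and Kang, B. (2026). Information-theoretic causal bounds under unmeasured confounding. arXiv:2601.17160.

\bibitem[Kuo et al.(2010)]{kuo} Kuo, F. Y., Sloan, I. H., Wasilkowski, G. W. and Wo\'zniakowski, H. (2010). On decompositions of multivariate functions. \emph{Mathematics of Computation} 79, 953--966.

\bibitem[Lok(2008)]{lok} Lok, J. J. (2008). Statistical modeling of causal effects in continuous time. \emph{Annals of Statistics} 36, 1464--1507.

\bibitem[Mas(2012)]{mas} Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. \emph{Electronic Journal of Statistics} 6, 1745--1778.

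\bibitem[Rosenbaum(1987)]{rosenbaum} Rosenbaum, P. R. (1987). Sensitivity analysis for certain permutation inferences in matched observational studies. \emph{Biometrika} 74, 13--26.

\bibitem[R{\o}ysland(2011)]{roysland} R{\o}ysland, K. (2011). A martingale approach to continuous-time marginal structural models. \emph{Bernoulli} 17, 895--915.

\bibitem[Ryalen et al.(2026)]{ryalen} Ryalen, P. C., Stensrud, M. J. and R{\o}ysland, K. (2026). On causal inference with marked point process data. arXiv:2604.12977.

\bibitem[Schneider et al.(2026)]{schneider} Schneider, N., Manten, G. and Kilbertus, N. (2026). Conservative continuous-time treatment optimization. arXiv:2603.16789.

\bibitem[Smolyak(1963)]{smolyak} Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Soviet Mathematics Doklady} 4, 240--243.

\bibitem[Stroock and Varadhan(1972)]{stroock} Stroock, D. W. and Varadhan, S. R. S. (1972). On the support of diffusion processes with applications to the strong maximum principle. \emph{Proceedings of the Sixth Berkeley Symposium} 3, 333--359.

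\bibitem[Sun and Crawford(2022)]{sun} Sun, J. and Crawford, F. W. (2022). Causal identification for continuous-time stochastic processes. arXiv:2211.15934.

\bibitem[Tan et al.(2022)]{tanf} Tan, R., Huang, W., Zhang, Z. and Yin, G. (2022). Causal effect of functional treatment. arXiv:2210.00242.

\bibitem[Tan(2006)]{tan} Tan, Z. (2006). A distributional approach for causal inference using propensity scores. \emph{Journal of the American Statistical Association} 101, 1619--1637.

\bibitem[Wang et al.(2023)]{wang} Wang, J., Wong, R. K. W., Zhang, X. and Chan, K. C. G. (2023). Flexible functional treatment effect estimation. arXiv:2309.08039.

\bibitem[Ying(2022)]{ying} Ying, A. (2022). Causality for complex continuous-time functional longitudinal studies. arXiv:2206.12525.

\bibitem[Zhu and Zhou(2026)]{zhu} Zhu, H. and Zhou, Y. (2026). Estimating causal effects of continuous-time dynamic treatments with unmeasured confounders. arXiv:2604.00544.

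\end{thebibliography}
\end{document}
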